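# The Range of Communication Through Jamming over Slotted ALOHA: A 2/3-Power Law and Its Tradeoff with Backlog

Claude

*Autonomous unpublished manuscript*

### Abstract

A jammer in a slotted ALOHA cell can signal to a receiver that hears its collisions. This work asks how much of that signal survives at a distance. Packets leaving a stable cell of $n$ identical users cross a line of $d$ relay queues with independent geometric service times and no cross traffic. The receiver observes only the final delivery times. The jammer must keep the mean backlog of the cell at most $B$, where $B$ exceeds the unjammed value by at least a fixed margin.

Up to powers of $\log d$, the hidden capacity is shown to be $d^{-2/3}$ for $B\le d^{5/6}$, $Bd^{-3/2}$ for $d^{5/6}\le B\le d$, and $d^{-1/2}$ for $B\ge d$. The exponent $2/3$ is the wandering exponent of the Kardar–Parisi–Zhang (KPZ) class. The lower bounds need only carrier sensing. The upper bound holds even if both illegitimate users know all the randomness of the network in advance.

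## I. INTRODUCTION

Bhadra, Bodas, Shakkottai and Vishwanath [1] studied a transmitter, Alice, who signals to a receiver, Bob, by destroying packets in a slotted ALOHA system. She escapes notice as long as the legitimate queues remain stable. They obtained achievable rates from i.i.d. jamming, and an upper bound over all ergodic strategies. Their receiver hears the jammed channel itself. Other work on covert use of random access and scheduling [2]–[4] also concerns a single shared resource.

Jamming has a second effect. It moves legitimate packets in time, and those packets carry the displacement out of radio range. Each queue on their route then erases part of it. This paper determines how fast the erasure proceeds. The answer depends on a feature of the model in [1]: Alice has no packets of her own. She can only hold back those of others, so every signal costs backlog.

The timing capacity of a single memoryless queue was found by Anantharam and Verdú [5], and in discrete time by Bedekar and Azizoglu [6]. Giles and Hajek [7] studied delays introduced deliberately to suppress a timing channel. Sundaresan and Verdú [8] gave bounds for queues in tandem and left their capacity open. Mountford and Prabhakar [9] showed that a long exponential tandem turns a stationary ergodic input of subcritical rate into a Poisson stream. To our knowledge, the dependence of capacity on distance under a backlog constraint has not been determined before.

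### A. Main Contributions

Fix a stable symmetric cell followed by $d$ independent geometric relays, each faster than the total arrival rate. Let $B_0$ be the mean backlog of the cell without jamming. The following orders hold for large $d$, up to powers of $\log d$.

- **A 2/3-power law.** For every fixed $B>B_0$, the capacity is $d^{-2/3}$.
- **The tradeoff with backlog.** Raising $B$ as far as $d^{5/6}$ does not improve this order. Beyond that point the capacity grows linearly in $B$, until it reaches $d^{-1/2}$ at $B=d$. Feedback and noncausal side information do not change these orders.
- **I.i.d. jamming is polynomially suboptimal.** The stable state-independent i.i.d. ensembles of [1] achieve at most $d^{-2/3}$, however much backlog they create. Other ergodic strategies achieve $d^{-1/2}$.

The proofs use the representation of tandem queues by last-passage percolation [10], [11]. Given the service times, all deliveries are determined by a small set of packets, which we call *roots*. Different roots have disjoint geodesics, and the upper bound comes from counting them. The count adapts an argument of Basu, Hoffman and Sly [12] to geometric weights and to directions near the axes. Nearly vertical geodesics can be packed most densely in time. We show that Alice can produce them only by holding back order $d$ packets.

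Section II gives the model, Section III the achievable rates, and Section IV the upper bound. Section V combines them and treats i.i.d. jamming. Two percolation lemmas are proved in the Appendix.

## II. SYSTEM MODEL

The cell is that of [1]. It has $n\ge1$ users with infinite buffers. In each slot, every user with a nonempty queue transmits with probability $p\in(0,1)$. Alice senses whether the slot is active and may jam it. A packet leaves the cell if exactly one user transmits and the slot is not jammed. At the end of the slot, each user receives a new packet with probability $\lambda>0$. We write $\hat p=1-p$ and $\Lambda=n\lambda$, and assume
$$\alpha=\lambda/(p\hat p^{\,n-1})<1.$$

Packets that leave the cell pass through $d$ first-in first-out relays with infinite buffers. A relay that is nonempty at the start of a slot forwards one packet with probability $\mu\in(\Lambda,1)$, independently of everything else. For example, each relay may run ALOHA on a separate channel against saturated competitors. All queues start empty.

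Let $A(t)$, $D(t)$ and $N(t)$ count, up to time $t$, the arrivals, the departures from the cell, and the deliveries by the last relay. The backlog of the cell is $Q(t)=A(t)-D(t)$. Bob observes $N$. He does not see the contents or owners of packets.

In a code of length $T$ and rate $R$, Alice has a message uniform on $\lceil e^{RT}\rceil$ values, and she may share a random key with Bob. Bob decodes at time $T$. The rate is *achievable with backlog $B$* if there are codes with $T\to\infty$, vanishing error probability, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,Q(t)\le B. \tag{1}$$
The *hidden capacity* $C(d,B)$ is the supremum of these rates. The value $B=\infty$ imposes no constraint. The left side of (1) without jamming is $B_0$.

We write $C^+(d,B)\ge C(d,B)$ for the capacity when Alice and Bob both know all arrivals, transmission coins and relay service times in advance.

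Throughout, $c,K>0$ and all implied constants depend only on $n,p,\lambda,\mu$, and $d$ is sufficiently large. Logarithms are natural, and
$$L=\lceil\log^2 d\rceil .$$

### A. Passage Times

Let $X_k$ be the slot of the $k$-th departure from the cell. Let $\tau(k,j)$ be the service time of that packet at relay $j$. These variables are i.i.d. geometric on $\{1,2,\dots\}$ with mean $1/\mu$, and we extend them to all of $\mathbb Z^2$. The departure times from the relays satisfy
$$Y(k,j)=\max\{Y(k-1,j),Y(k,j-1)\}+\tau(k,j),$$
with $Y(k,0)=X_k$ and $Y(0,j)=0$.

Regard $k$ as a column and $j$ as a row. The *weight* of an up-right lattice path is the sum of $\tau$ over its vertices. Its *width* is the number of columns it meets. A *geodesic* is a path of maximal weight between its endpoints.

For a box, $G$ denotes the maximal weight from its lower-left to its upper-right corner. We write $G[a,b]$ when the corners are $(a,1)$ and $(b,d)$. Iterating the recursion gives the delivery times
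$$Y_k:=Y(k,d)=\max_{1\le a\le k}\big(X_a+G[a,k]\big). \tag{2}$$

Put $\kappa=2\sqrt{1-\mu}/\mu$. For a box with $m$ columns and $\ell$ rows, define
$$\gamma(m,\ell)=\frac{m+\ell-1}{\mu}+\kappa\sqrt{m\ell},\qquad \sigma(m,\ell)=\frac{\max(m,\ell)^{1/2}}{\min(m,\ell)^{1/6}},\qquad Z=G-\gamma(m,\ell).$$

*Lemma 1:* For all $m,\ell\ge1$ and $x\ge0$,
$$\mathbb P\big(|Z|\ge x\,\sigma(m,\ell)\big)\le Ke^{-cx}.$$
Moreover, $\mathbb EZ\le-c\,\sigma(m,\ell)$ whenever $\min(m,\ell)\ge K$.

The Appendix deduces this from two known theorems.

## III. ACHIEVABLE RATES FOR THE HIDDEN CHANNEL

### A. Backlog and Good Slots

In both strategies below, the message selects a set $J$ of slots, and Alice jams every active slot in $J$.

Let every user toss its transmission coin in every slot $t\in\mathbb Z$, whether or not it has a packet. Let $e_i(t)$ indicate that only the coin of user $i$ calls for transmission. Let $\xi_i(t)$ indicate an arrival at user $i$. Put $\eta=(p\hat p^{\,n-1}-\lambda)/2>0$ and
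$$R_i(t)=\sup_{s\le t}\sum_{s<u\le t}\big(\xi_i(u)-e_i(u)+\eta\big),\qquad W(t)=\max_{0\le s\le t}\big(|J\cap(s,t]|-\eta(t-s)\big).$$
The summands in $R_i$ are bounded and have mean $-\eta$, so $R_i(t)$ has an exponential tail.

A backlogged user is served whenever $e_i(t)=1$ and $t\notin J$. Summing from the last slot at whose start its queue was empty gives
$$Q(t)\le\widehat Q(t)+nW(t),\qquad \widehat Q(t):=\sum_i\big(1+R_i(t)\big). \tag{3}$$
In particular, $B_0<\infty$.

Our sets $J$ lie in intervals of a common length $P$, whose starting points are more than $P/\eta+1$ apart. Then $W\le P$, and $W$ vanishes except during the $P/\eta$ slots after the start of an interval that is used.

Extend $A$ to negative times, with $A(0)=0$, and put $L_v=\log^2(d+|v|)$. Call a slot $t$ *good* if the following hold.

- **(G1)** $|A(t+v)-A(t)-\Lambda v|\le L_v\sqrt{|v|}$ for all $v\in\mathbb Z$.
- **(G2)** $R_i(t+v)\le L_v$ for all $i$ and all $v\in\mathbb Z$.
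- **(G3)** $|Z|\le L_m\sigma(m,d)$ for every box on rows $1,\dots,d$, of any width $m$, whose last column is within $d^2$ of $A(t)$.

Goodness does not depend on $J$. By Hoeffding's inequality, the tail of $R_i$, Lemma 1 and a union bound, a slot is good with probability $1-o(1)$ as $d\to\infty$.

For bookkeeping, attach column $k$ of the service times to the $k$-th *arrival*, breaking ties by user index. All the randomness is then an i.i.d. sequence indexed by slots, and the events "$t$ is good" are shifts of one event.

Suppose a strategy sends $b$ bits in each frame of $T_f$ slots. Suppose also that Bob reads them correctly, with bounded delay, whenever one or two slots at fixed positions in the frame are good. By the ergodic theorem, the fraction of wrong bits is almost surely eventually below $1/8$, for all messages at once. A Gilbert–Varshamov code of relative distance $1/3$ corrects these errors. Hence
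$$\text{a rate } c\,b/T_f \text{ is attained with vanishing error probability.} \tag{4}$$

### B. Jamming Strategies

*1) Coding strategy 1: short pauses.* Alice signals by briefly stopping the flow, as in interval-based flow watermarking [13]. Heuristically, a pause of $P$ slots spreads over $\sqrt{Pd}$ slots at the receiver. It is visible once $P$ exceeds the fluctuation scale $d^{1/3}$.

*Theorem 1:* For every $\delta>0$ and all $d\ge d_0(\delta)$,
$$C(d,B_0+\delta)\ge c\,d^{-2/3}(\log d)^{-14}.$$

**Proof:** Set
$$\rho=L^2d^{1/3},\qquad P=\lceil L^3d^{1/3}\rceil,\qquad F=\lceil L^2d^{2/3}\rceil,\qquad T_f=L^5F .$$
Let $t_j=jT_f$. Alice jams $(t_j-P,t_j]$ if her $j$-th bit is 1, and does nothing otherwise.

*Passage times.* Let $m_*$ be the real solution of $\partial_m\gamma(m_*,d)=1/\Lambda$. Since $\Lambda<\mu$, it exists and is a constant multiple of $d$. Put $t_*=\gamma(m_*,d)$ and $\varphi(u)=\min(u^2/d,|u|)$. Direct computation gives
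$$\gamma(m,d)-t_*-\frac{m-m_*}{\Lambda}=-\frac\kappa2\sqrt{\frac d{m_*}}\,(\sqrt m-\sqrt{m_*})^2\le-c\,\varphi(m-m_*).$$
The error in (G3) is $O(Ld^{1/3})$ when $|m-m_*|\le m_*/2$. For other $m$ it is uniformly $o(\varphi(m-m_*))$. So at a good slot the boxes in (G3) satisfy
$$G\le t_*+\frac{m-m_*}{\Lambda}-c_1\varphi(m-m_*)+KLd^{1/3}, \tag{5}$$
where we may take $0<c_1\le1/(4\Lambda)$.

*Two bounds on deliveries.* We claim that, for a good slot $t\ge0$,
$$N(t+t_*)\le D(t)+m_*+\rho. \tag{6}$$
If in addition $W(t+v)=0$ for $|v|<F/2$, we claim that
$$N(t+t_*)\ge A(t)+m_*-\rho-2. \tag{7}$$
Note that $Q(t)\le d$ by (3), so (G3) covers the boxes used below.

For (6), take $a=D(t)+1$ and $k=D(t)+\lceil m_*+\rho\rceil$. Then $X_a>t$, and
$$G[a,k]\ge t_*+\rho/\mu-KLd^{1/3}\ge t_*.$$
Hence $Y_k>t+t_*$.

For (7), choose the integer $k$ so that $\rho':=A(t)+m_*-k-1\in[\rho,\rho+1)$. Fix $1\le a\le k$ and write $X_a=t+v$. This time is finite by (3), (G1) and (G2). Since $a=D(t+v)$, the width $m=k-a+1$ satisfies
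$$m-m_*=-\Lambda v+\Delta-\rho',\qquad \Delta:=Q(t+v)-\big(A(t+v)-A(t)-\Lambda v\big).$$
The function $\varphi$ is 2-Lipschitz, and $\varphi(\Lambda v)\ge\Lambda^2\varphi(v)$. Thus (5) gives
$$X_a+G[a,k]-t-t_*\le\frac{2|\Delta|}{\Lambda}-c_1\Lambda^2\varphi(v)-\frac{\rho}{2\Lambda}+KLd^{1/3}. \tag{8}$$
By (3), (G1) and (G2),
$$|\Delta|\le L_v\sqrt{|v|}+n(1+L_v)+nP\,\mathbf 1\{|v|\ge F/2\}.$$
We compare these terms with $\varphi(v)$.

- The last term is $o(\varphi(v))$, because $\varphi(F/2)\ge L^4d^{1/3}/4$.
- For $|v|>d$, the first two terms are also $o(\varphi(v))$.
- For $|v|\le d$, Young's inequality bounds them by an arbitrarily small fixed multiple of $v^2/d$, plus $O(L^{4/3}d^{1/3})$.

The right side of (8) is therefore at most $O(L^{4/3}d^{1/3})-\rho/(2\Lambda)<0$. By (2), $Y_k\le t+t_*$, which proves (7).

*Decoding.* Bob computes
$$U_j=N(t_j+t_*)-N(t_j-F+t_*).$$
Suppose $t_j$ and $t_j-F$ are good. Then $A(t_j)-A(t_j-F)=\Lambda F+O(\rho)$.

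If the bit is 0, apply (7) at $t_j$ and (6) at $t_j-F$ to get $U_j\ge\Lambda F-O(\rho)$.

If the bit is 1, then $D(t_j)\le A(t_j-P)\le A(t_j)-\Lambda P/2$. Apply (6) at $t_j$ and (7) at $t_j-F$ to get $U_j\le\Lambda F-\Lambda P/2+O(\rho)$.

Since $\rho=o(P)$, a threshold recovers the bit. The stated rate follows from (4).

*Backlog.* Run an unjammed cell with the same arrivals and coins. Each of its queues is at most the corresponding jammed queue, as in the Appendix of [1]. Indeed, by induction, a user who succeeds in the jammed cell either succeeds or is empty in the unjammed one.

Choose an integer $r$ with $\mathbb P(\widehat Q(0)\le r)>0$. Call $u$ a *reset* if $\widehat Q(u)\le r$, and the next $nr$ slots contain no arrivals and give each user $r$ slots with $e_i=1$. Resets have positive probability. A reset during which $W=0$ empties both cells, and they then agree until the next jam.

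If $t\ge P$ and $W=0$ on $[t-P,t]$, the excess mean backlog at $t$ is therefore at most
$$\mathbb E\big[\widehat Q(t);\ \text{no reset in }[t-P,t-nr]\big].$$
By ergodicity and dominated convergence, this tends to zero as $d\to\infty$. The remaining slots have density $O(P/T_f)$. By (3), they contribute $O(P^2/T_f)=O(1/L)$ to the time average. The mean backlog is thus $B_0+o(1)$. ∎

*2) Coding strategy 2: isolated packets.* With a larger allowance, Alice can empty the whole line and release packets in small groups that do not meet.

*Theorem 2:* For large $d$ and all $B\ge d^{5/6}$,
$$C(d,B)\ge c\,\min(B,d)\,d^{-3/2}(\log d)^{-4}.$$

**Proof:** For integer constants $K_1,K_2$ chosen below, set
$$P=(K_1+2)d,\qquad T_f=\Big\lceil\frac{K_2d^2}{\min(B,d)}\Big\rceil,\qquad V=\lceil L^2\sqrt d\rceil,\qquad \ell_0=\lceil3L/\eta\rceil .$$
In a frame starting at $t$, put $s_i=t+K_1d+iV$ for $1\le i\le\lfloor d/V\rfloor$. Alice jams $(t,t+P]$, except that she leaves $(s_i,s_i+\ell_0]$ open if the $i$-th bit is 1. Suppose $t$ is good.

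*The line empties.* Fix $\mu'\in(\Lambda,\mu)$. The boxes in (G3) satisfy $G\le m/\mu'+K_0d$ for a constant $K_0$. Take $K_1\ge K_0+1/\mu'$.

Let $a\le D(t)$ and $X_a=t-v$, where $v\ge0$. For large $K_2$, the earlier frames give $W(t-v)\le2Pv/T_f$, and $P/T_f$ is as small as we wish. Hence (3), (G1) and (G2) yield
$$D(t)-a+1\le A(t)-A(t-v)+Q(t-v)+1\le\mu'v+d.$$
By (2), every packet released by time $t$ is delivered by $t+K_1d$. These packets cannot delay those released in the openings.

*Each opening releases a packet.* By (G1), at least $\Lambda d/2$ packets arrive in $(t,s_1]$. All the openings together release $o(d)$ packets. So some user is backlogged when an opening begins. That user has a slot in the opening in which only its coin calls for transmission. Otherwise its value of $R$ would reach $\eta\ell_0\ge3L$, contrary to (G2). Each opening thus releases between 1 and $\ell_0$ packets.

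*The groups stay apart.* Let packet $k$ belong to opening $i$, and let packet $a\le k$ belong to opening $i-g$. Then $X_a\le s_i-gV+\ell_0$ and $k-a+1\le(g+1)\ell_0\le d$. By (G3),
$$G[a,k]\le d/\mu+K(g+1)L\sqrt d.$$
Since $L\sqrt d=o(V)$, equation (2) gives $Y_k\le s_i+d/\mu+O(L\sqrt d)$. The term $a=k$ gives the matching lower bound $Y_k\ge s_i+d/\mu-O(L\sqrt d)$.

Likewise, the first packet released after $t+P$ is delivered no earlier than $t+P+d/\mu-O(L\sqrt d)$. Consequently bit $i$ is 1 exactly when Bob sees a delivery within $V/3$ of $s_i+d/\mu$.

By (4), the rate is at least $cd/(VT_f)$, as claimed. By (3), the mean backlog is at most $K+KP^2/T_f$. This is at most $B$ when $K_2$ and $d$ are large. ∎

*Remark:* Add an i.i.d. key to the code bits modulo 2. In either strategy the cell, sampled once per frame, is then a Markov chain with bounded mean that can reach the empty state from every state. It is positive recurrent, so the strategies are ergodic in the sense of [1]. The relays are stable as well, since $\Lambda<\mu$ [14].

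## IV. UPPER BOUND ON HIDDEN CAPACITY

The following lemma limits how many disjoint geodesics can cross the line. It concerns only the service times, so it applies to all strategies at once.

*Lemma 2:* Let $L^{12}\le m\le d^2$. With probability at least $1-d^{-10}$, every family of vertex-disjoint geodesics from row 1 to row $d$, with starting columns in $[1,m]$ and widths in $[m,2m)$, has at most $L^{12}\min(m,d)^{1/3}$ members.

The proof is in the Appendix.

Let $m_1$ be the largest power of two not exceeding $\varepsilon d$, and put
$$t_0=\Big\lfloor\frac\kappa2\sqrt{m_1d}\Big\rfloor.$$
Fix the constant $\varepsilon\in(0,1)$ small enough that $8m_1\le\lambda t_0/2$. Both $m_1$ and $t_0$ are of order $d$.

Call a slot $t\ge t_0$ *sparse* if
$$D(t)-D(t-t_0)\le\lambda t_0/2.$$
Let $S$ be the number of sparse slots up to time $T$.

*Theorem 3:* Consider a sequence of codes of rate $R$ with vanishing error probability, possibly using the side information allowed in $C^+$. Let $\psi=\limsup_T\mathbb ES/T$. For large $d$,
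$$R\le K(\log d)^{25}\big(d^{-2/3}+\psi\,d^{-1/2}\big).$$

**Proof:** *Step 1: Roots determine the output.* For $k\le D(T)$, let the *root* of $k$ be the largest maximizer $a$ in (2). Join $(a,1)$ to $(k,d)$ by a geodesic.

Suppose two such geodesics share a vertex. Both roots then attain the departure time at that vertex. Each is therefore a maximizer for both endpoints, so the roots are equal. Thus different roots have disjoint geodesics. By planarity, the root is nondecreasing in $k$.

Let $a_1<\dots<a_M$ be the distinct roots. Let $b_i$ be the last packet with root $a_i$, and put $b_0=0$. Then
$$Y_k=X_{a_i}+G[a_i,k]\qquad(b_{i-1}<k\le b_i).$$
Given the service times, Bob's observation up to time $T$ is determined by the three sets $\{a_i\}$, $\{b_i\}$ and $\{X_{a_i}\}$.

Each set is an $M$-element subset of $\{1,\dots,T\}$. By subadditivity and concavity, its entropy is at most $TH(\mathbb EM/T)$, where $H$ is the binary entropy. The message is independent of the key and of the randomness of the network. Fano's inequality, conditioned on these, gives
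$$(1-o(1))R\le3H(\mathbb EM/T)+o(1)\qquad(T\to\infty). \tag{9}$$

It remains to bound $\mathbb EM$. Define the *width of the root* $a_i$ as $b_i-a_i+1$.

*Step 2: Narrow roots require sparse slots.* Let $m_0$ be the least power of two with $m_0\ge L^{12}$. Call a column $a>8d$ *typical* if
$$|G[a',b]-\gamma(b-a'+1,d)|\le L\sqrt d\quad\text{for all }a-8d\le a'\le a\le b\le a+2d.$$
These boxes have $\sigma\le\sqrt d$. By Lemma 1, such a column is typical with probability at least $1-d^{-10}$.

Let $a$ be a typical root with endpoint $b$ and width $m'\le2m$, where $m_0\le m\le m_1$. Since $a$ is a maximizer in (2),
$$\begin{aligned}X_a-X_{a-8m}&\ge G[a-8m,b]-G[a,b]\\&\ge\kappa\sqrt d\,\big(\sqrt{m'+8m}-\sqrt{m'}\big)-2L\sqrt d\\&\ge\kappa\sqrt{md}.\end{aligned} \tag{10}$$
The last step uses $\sqrt{10}-\sqrt2>1$ and $m\ge L^{12}$.

Now suppose $m\le m_1/4$. Applying (10) with $m_1$ in place of $m$ shows that at most $8m_1$ packets leave the cell during $(X_a-\kappa\sqrt{m_1d},X_a]$. Hence every slot of
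$$I_a=\big(X_a-\kappa\sqrt{md},\,X_a\big]$$
is sparse. Applying (10) with $m$ itself shows that $I_a\subseteq(X_{a-8m},X_a]$.

Divide the columns into consecutive blocks of length $m$. Roots in blocks whose indices differ by at least 9 have disjoint intervals $I_a$. Therefore, for $m_0\le m\le m_1/4$,
$$\#\{\text{blocks containing a typical root of width}\le2m\}\le\frac{9S}{\kappa\sqrt{md}}. \tag{11}$$

*Step 3: Counting.* For each power of two $m\in[m_0,d^2]$, class $m$ consists of the roots with width in $[m,2m)$.

Discard the roots that are not typical. Discard also each class-$m$ root whose block of length $m$ violates the translated conclusion of Lemma 2. A column holds at most one root, so the expected number discarded is at most $Td^{-9}+o(T)$.

The remaining roots are of four kinds.

1. *Width below $m_0$.* A block of length $m_0$ holds at most $m_0$ roots. By (11), there are $O(L^6S/\sqrt d)$ in all.
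2. *Classes $m_0\le m\le m_1/4$.* By Lemma 2 and (11), class $m$ has $O(L^{12}m^{-1/6}S/\sqrt d)$ roots. The sum over $m$ is $O(L^{12}S/\sqrt d)$.
3. *Classes $m_1/4<m\le d^2$.* By Lemma 2, class $m$ has at most $\lceil T/m\rceil L^{12}d^{1/3}$ roots. The sum is $O(L^{12}Td^{-2/3})+o(T)$.
4. *Width above $d^2$.* These geodesics are disjoint and lie in a box with $Td$ vertices. There are at most $T/d$ of them.

Thus
$$\limsup_T\mathbb EM/T\le KL^{12}\big(d^{-2/3}+\psi d^{-1/2}\big).$$
The right side is below $1/2$. Substituting it in (9) and using $H(x)\le x\log(e/x)$ completes the proof. ∎

## V. THE TRADEOFF BETWEEN DISTANCE, BACKLOG AND RATE

### A. Arbitrary Strategies

Define
$$\Phi(d,B)=\begin{cases}d^{-2/3},&B\le d^{5/6},\\ B\,d^{-3/2},&d^{5/6}\le B\le d,\\ d^{-1/2},&B\ge d.\end{cases}$$

*Theorem 4:* Fix $n,p,\lambda,\mu$ with $\alpha<1$ and $n\lambda<\mu<1$, and fix $\delta>0$. For all sufficiently large $d$ and all $B\in[B_0+\delta,\infty]$,
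$$c\,(\log d)^{-14}\,\Phi(d,B)\le C(d,B)\le C^+(d,B)\le K(\log d)^{25}\,\Phi(d,B).$$

**Proof:** The lower bound follows from Theorems 1 and 2.

For the upper bound, at least $3\lambda t_0/4$ packets arrive in $(t-t_0,t]$, except with probability $e^{-cd}$. If this happens and $t$ is sparse, then $Q(t)\ge\lambda t_0/4$. Markov's inequality and (1) give
$$\psi\le\min\{1,\ KB/d+e^{-cd}\}.$$
Now apply Theorem 3. ∎

### B. I.i.d. Jamming Strategies

Call a code *steady* if, in every slot in which user 1 is backlogged, that user succeeds with conditional probability at least $\lambda$ given the past of the cell. The message and key are averaged out in this probability.

A random codebook with i.i.d. jamming probability $q\le1-\alpha$, used as the key, is steady. So is the two-user state-dependent ensemble in [1, Theorem 3]. Its constraints on the two jamming probabilities $q,w$ are exactly $p\hat p(1-q)\ge\lambda$ and $p(1-w)\ge\lambda$.

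*Theorem 5:* For large $d$, every rate achieved by steady codes is at most $Kd^{-2/3}(\log d)^{25}$, whatever their backlog.

**Proof:** On the window $(t-t_0,t]$, consider the martingales obtained by centering the arrivals and the successes of user 1. By Azuma's inequality, both stay within $\lambda t_0/10$ of zero, except with probability $Ke^{-cd}$.

Split the window at the last slot, if any, that starts with queue 1 empty. All earlier arrivals to that queue have departed, and the user is backlogged in all later slots. The window therefore contains at least
$$\lambda(t_0-1)-3\lambda t_0/10>\lambda t_0/2$$
departures. Hence $\psi\le Ke^{-cd}$, and Theorem 3 applies. ∎

By Theorem 2 and the remark after it, these ensembles fall short of the best ergodic strategies by a factor of at least $d^{1/6-o(1)}$. This holds even if $q$ is tuned to $d$.

## VI. CONCLUSION

A jamming signal remains readable far outside the cell in which it is produced. Over $d$ geometric relays, an arbitrarily small increase in the mean backlog of the cell supports a rate of $d^{-2/3+o(1)}$, and no side information improves the exponent. A system that enforces only stability admits $d^{-1/2+o(1)}$. The transition takes place between backlogs $d^{5/6}$ and $d$.

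The logarithmic gap between the bounds remains open. The proofs also rely on geometric service times, and they do not cover cross traffic or interference between relays.

## APPENDIX

### A. Proof of Lemma 1

We use two known results on last-passage times with i.i.d. geometric weights.

- **Uniform Tracy–Widom limit** (Dauvergne, Nica and Virág [15, Theorem 1.1], extending Johansson [11]). Along any sequence of boxes with $\min(m,\ell)\to\infty$, the variable $Z/\chi$ converges in law to the GUE Tracy–Widom distribution. Here $\chi^3=[g'(1+g')]^2/(-2g'')$, where $g(m)=(m+\ell)(1-\mu)/\mu+\kappa\sqrt{m\ell}$.
- **Log-concavity** (Baslingker and Krishnapur [16]). For every box, the probability mass function of $G$ is log-concave.

By symmetry assume $m\ge\ell$. Then $g'\asymp1$ and $-g''\asymp\ell^{1/2}m^{-3/2}$, so $\chi\asymp\sigma(m,\ell)$.

The first result gives constants $x_1<x_2$ and $s_0$ such that, for $\ell\ge s_0$,
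$$\mathbb P(Z\le x_1\chi)\le\tfrac14,\qquad\mathbb P(Z>x_2\chi)\le\tfrac14.$$
The distribution and survival functions of a log-concave law are log-concave. Each falls by a factor of at least 3 across this interval of length $O(\chi)$, going toward its own tail. It therefore does so across every further interval of that length. This proves the tail bound for $\ell\ge s_0$.

The tail bound makes $Z/\chi$ uniformly integrable. The Tracy–Widom mean is negative, so the claim about $\mathbb EZ$ follows.

If $\ell<s_0$, then $\sigma\asymp\sqrt m$. In this case $G$ lies between the weight of one fixed path and the passage time of a $\max(m,s_0)\times s_0$ box. Both are centered within $O(\sqrt m)$ of $\gamma(m,\ell)$, and both have exponential tails on the scale $\sqrt m$. ∎

### B. Proof of Lemma 2

The plan follows [12]. Many disjoint geodesics would force many of them into one narrow corridor, and a narrow corridor is unlikely to contain even one path that heavy. The enlargement of boxes in Step 2 is a device from [17].

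Write
$$s=\min(m,d),\qquad \Gamma=\sqrt{md},\qquad \sigma=\sigma(m,d)=\Gamma s^{-2/3},$$
and note that $s\ge L^{12}$. Set
$$h=L^2,\qquad\theta=L^{-4},\qquad w=\lceil ms^{-1/3}L^{-6}\rceil\le2ms^{-1/3}L^{-6}.$$

We use three elementary facts. First, $\sigma(\cdot,\cdot)$ is homogeneous of degree $1/3$, and it changes by a bounded factor when its arguments do. Second, the linear part of $\gamma$ is proportional to the number of vertices of a path, so it is additive when a path is cut into pieces. Third, positive numbers $u_i,v_i$ with sums $U,V$ satisfy
$$\sqrt{UV}-\sum_i\sqrt{u_iv_i}=\frac{\sqrt{UV}}2\sum_i\Big(\sqrt{u_i/U}-\sqrt{v_i/V}\Big)^2. \tag{12}$$

Let $\Omega$ be the event that every box inside $[-m,4m]\times[-d,2d]$ has $|Z|$ at most $L$ times its own value of $\sigma(\cdot,\cdot)$. The number of boxes is polynomial in $d$, so Lemma 1 gives $\mathbb P(\Omega^c)\le d^{-11}$.

All paths below run from row 1 to row $d$, start in $[1,m]$, and have width $m'\in[m,2m)$. Call such a path *heavy* if its weight is at least $\gamma(m',d)-2L\sigma$. On $\Omega$, every such geodesic is heavy.

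Let $y_i=\lfloor id/h\rfloor$ and $\ell_i=y_i-y_{i-1}$. A path splits into $h$ segments, the $i$-th running from $(x_{i-1},y_{i-1}+1)$ to $(x_i,y_i)$. Their widths $u_i=x_i-x_{i-1}+1$ sum to $U=m'+h-1$.

The *itinerary* of the path is $(z_0,\dots,z_h)$, where $z_i=w\lfloor x_i/w\rfloor$. An itinerary is *regular* if
$$g_i:=z_i-z_{i-1}\in\big[m/(3h),\,4m/h\big]\quad\text{for all }i.$$

*Step 1: On $\Omega$, geodesics have regular itineraries.* Segment $i$ has weight at most $\gamma(u_i,\ell_i)+KL\Gamma s^{-1/2}$. Since the geodesic is heavy,
$$\sqrt{Ud}-\sum_i\sqrt{u_i\ell_i}\le K\Gamma\big(h/m+hLs^{-1/2}\big)\le K\Gamma L^{-3}.$$
By (12), each $(\sqrt{u_i/U}-\sqrt{\ell_i/d})^2$ is $O(L^{-3})=o(1/h)$. Hence $u_i=(1+o(1))U/h$. Since $w=o(m/h)$, the itinerary is regular.

*Step 2: A fixed regular itinerary contains a heavy path with probability at most $1/2$.* Let $\mathcal B_i$ be the box with corners
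$$\big(z_{i-1}-\lceil\theta g_i\rceil,\ y_{i-1}-\lceil\theta\ell_i\rceil\big)\quad\text{and}\quad\big(z_i+\lceil\theta g_i\rceil,\ y_i+\lceil\theta\ell_i\rceil\big).$$
Let $Z_i$ be its value of $Z$. These boxes depend only on the itinerary.

Take any path with this itinerary, and work on $\Omega$. Extend its $i$-th segment to a corner-to-corner path of $\mathcal B_i$, using two geodesics. One runs from the lower corner to $(x_{i-1},y_{i-1})$. The other runs from $(x_i,y_i+1)$ to the upper corner.

Each added piece has width $\theta g_i+O(w)\asymp m/L^6$ and height $\theta\ell_i+O(1)\asymp d/L^6$. Its weight is therefore within $KL\cdot\sigma L^{-2}=K\sigma/L$ of its value of $\gamma$.

All three pieces have ratio of width to height equal to $(g_i/\ell_i)(1+O(s^{-1/3}))$. By (12), the value of $\gamma$ for $\mathcal B_i$ exceeds the sum of their three values by at most
$$K(\Gamma/h)s^{-2/3}=K\sigma/h.$$
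The extended path weighs at most the passage time of $\mathcal B_i$. Subtracting the added pieces gives
$$\text{weight of segment }i\le\gamma(u_i,\ell_i)+Z_i+K\sigma/L.$$

By (12) again,
$$\sum_i\gamma(u_i,\ell_i)\le\gamma(m',d)+K\Gamma h/m\le\gamma(m',d)+K\sigma.$$
So on $\Omega$, a heavy path with this itinerary forces
$$\sum_{i=1}^hZ_i\ge-KL\sigma. \tag{13}$$

Each $\mathcal B_i$ has fluctuation scale of order $\sigma h^{-1/3}$, and its shorter side is at least $cs/h\to\infty$. The variables $Z_i$ and $Z_j$ are independent when $|i-j|\ge2$, because their boxes use different rows. Lemma 1 gives
$$\mathbb E\sum_iZ_i\le-c\,\sigma L^{4/3},\qquad\operatorname{Var}\sum_iZ_i\le K\sigma^2L^{2/3}.$$
By Chebyshev's inequality, (13) has probability $O(L^{-2})$. Adding $\mathbb P(\Omega^c)$ proves the claim.

*Step 3: Counting.* Whether a path is heavy depends only on its own weights. The van den Berg–Kesten–Reimer inequality [18] states that, for independent coordinates, the probability that several events have disjoint witnesses is at most the product of their probabilities. A fixed regular itinerary thus contains $L^3$ disjoint heavy paths with probability at most $2^{-L^3}$.

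There are at most $(3m)^{h+1}=\exp(O(L^{5/2}))$ itineraries. So with probability at least $1-d^{-10}$, the event $\Omega$ holds and no regular itinerary contains $L^3$ disjoint heavy paths.

Disjoint paths are ordered from left to right, and every $z_i$ is nondecreasing in this order. A disjoint family therefore uses at most
$$(h+1)(3m/w+1)\le KL^8s^{1/3}$$
itineraries. By Step 1, a disjoint family of geodesics has at most $KL^{11}s^{1/3}\le L^{12}s^{1/3}$ members. ∎
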